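# What Recall Is Worth to a Searcher Who Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A searcher draws offers from several alternatives with unknown distributions. Every alternative can be sampled without limit, and draws are independent given the distributions. I show that every strategy with recall can be converted into a strategy without recall that ends with a stochastically better or equal offer and samples each alternative at most five times as often in expectation. The conversion is explicit and needs no knowledge of the distributions. Hence, without discounting, losing recall is never worse than a fivefold rise in search costs. This holds for every prior, with any dependence between alternatives. The best possible factor for such a conversion lies between $e$ and 5, and for samples of fixed size it is exactly 2. The comparison of values extends to discounting, with larger constants, if impatience is reduced along with costs.

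*JEL Classification:* D81, D83

*Keywords:* Optimal Search, Learning, Recall, Reservation Prices, Prophet Inequalities

## 1 Introduction

A searcher who knows the offer distributions and has unlimited search opportunities never returns to a rejected offer (McCall [12], Weitzman [17]). Learning changes this. Consider a worker who applies to firms in several sectors and turns down an early offer because she hopes for more. Later offers may persuade her that the market is weak and that the early offer was a good one. If it has expired, she has to search for a replacement without knowing how hard it is to find.

The theory of search with learning therefore has two branches. Rothschild [14] studied search without recall from one unknown distribution. Rosenfield and Shapiro [13] and Bikhchandani and Sharma [3] gave conditions for simple stopping rules, including rules for search with recall. Adam [1] solved the problem with recall for several independent alternatives whose reservation prices fall. He names Rothschild's model as one that his framework does not contain. I know of no comparable solution for several alternatives without recall, and of no general bound on the distance between the two branches.

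This paper gives such a bound when search opportunities are unlimited. Any strategy with recall can be turned into a strategy without recall, which I call its rehearsal rule. Whatever the true distributions are, the rehearsal rule settles on each alternative with the same probability as the original strategy. Its accepted offer is at least as good in the sense of first-order stochastic dominance. It uses at most five times as many draws from each alternative in expectation.

The result has two economic consequences when there is no discounting. First, a Bayesian searcher would pay at most four times her expected search expenditure for the right to recall. The bound does not depend on the prior, the dispersion of offers or the number of alternatives. It needs neither independent alternatives nor falling reservation prices. Second, every solution of a problem with recall yields an explicit strategy for the problem without recall, together with a payoff guarantee. This applies in particular to Adam's rule.

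The closest earlier work is on prophet inequalities, which compare a searcher without recall to the maximum of a given sequence of offers.

- For a fixed number of draws from one unknown distribution, the best guarantee is a fraction $1/e$ of the expected maximum (Correa et al. [8]).
- For independent offers and one advance sample from each distribution, it is $1/2$ (Rubinstein, Wang and Weinberg [15]).
- Brustle et al. [4, 5] give the searcher additional draws, in the manner of Bulow and Klemperer [6]. Even with known distributions, a fraction $1-\varepsilon$ requires a horizon that is longer by a factor of order $\log\log(1/\varepsilon)$. No fixed horizon closes the gap for all distributions.

AmaniHamedani et al. [2] study related benchmarks for a Bayesian searcher. In the present paper the benchmark chooses adaptively where to sample and when to stop, the distributions are unknown, and no part of the reward is lost. This is possible because effort is measured in expectation, as it is in the searcher's payoff.

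The construction uses some familiar devices. Thresholds taken from earlier samples appear in [8, 15]. Waiting times for exceeding an order statistic go back to Wilks [18], and sampling until a success to Haldane [10]. Redrawing one coordinate from its conditional law is the step of the Gibbs sampler [9]. To my knowledge, the conversion of adaptive strategies and the resulting bounds are new.

Section 2 describes the model and Section 3 treats samples of fixed size. Section 4 presents the rehearsal rule and the main theorem. Section 5 gives lower bounds and the extension to discounting, and Section 6 concludes. Longer proofs are in the appendix.

## 2 The Model

There are finitely many alternatives, indexed by $i$. A *market* $F=(F^i)$ assigns a distribution on the real line to each of them. Every alternative can be sampled any number of times. Given $F$, all draws are independent, and a draw from $i$ has distribution $F^i$. The searcher does not observe $F$.

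A *strategy with recall* keeps one offer in hand. The first offer drawn goes into the hand. After each later draw, the strategy decides whether the new offer replaces the one in hand. After every draw it either stops with the offer in hand or names the next alternative. Decisions are measurable functions of the whole history and of coin flips made along the way. Perfect recall in the usual sense is the case in which the best offer so far is kept.

A *strategy without recall* also remembers the whole history, but it can stop only with the offer just drawn.

For a strategy $S$, let $Y(S)$ be the final offer, $\iota(S)$ the alternative it came from, and $N^i(S)$ the number of draws from $i$. A draw from $i$ costs $c^i>0$, and an outside option $x^o\ge 0$ is always available. The payoff is

$$\max\{x^o,Y(S)\}-\sum_i c^iN^i(S).$$

Discounting is introduced in Section 5.

A Bayesian searcher has an arbitrary prior over markets, so an offer from one alternative may carry information about all the others. Let $V(c)$ and $W(c)$ be the suprema of her expected payoff with and without recall, over strategies with a finite expected number of draws. In both problems she may also take $x^o$ at once. That choice involves no recall, so I only consider strategies that draw at least once. Clearly $W(c)\le V(c)$.

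To break ties, the rules below attach an independent uniform number to every offer and compare tagged offers lexicographically.

## 3 Benchmark: Samples of Fixed Size

Suppose that $S$ makes $n\ge2$ draws from a predetermined list of alternatives and takes the best offer, as in Stigler [16]. The obvious substitute for recall fails even here.

**Example 1.** There is one alternative with a continuous distribution. The searcher draws $n$ offers and then waits for one that is at least as good as the best of them. She waits more than $k$ draws with probability $n/(n+k)$. Her expected cost is therefore infinite.

The remedy is to aim at the second-best offer.

**Proposition 1.** *Let $S$ be a fixed-sample strategy. Let $S'$ make the same draws and reject them all. It then samples the alternative that gave the best offer until a new offer beats the second-best one, and accepts that offer.*

*(a) In every market, $(\iota(S'),Y(S'))$ has the same distribution as $(\iota(S),Y(S))$, and $E_FN^i(S')\le 2N^i(S)$ for all $i$.*

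*(b) Suppose that $S$ draws once from each of $n$ alternatives. If the final offer of a strategy without recall stochastically dominates $Y(S)$ in every market, then the supremum over markets of its expected number of draws is at least $2n-1$.*

The best uniform factor for fixed samples is thus exactly 2.

This rule does not work for sequential strategies. If $S$ goes on until it has an offer above some level, the second-best offer is usually below that level. Beating it may then produce an offer that $S$ would never have taken. With learning, the relevant level is not known in advance. Moreover, a different offer might have sent the searcher to other alternatives, whose outcomes she has not seen.

## 4 Sequential Search with Learning

### 4.1 Trials

Fix a strategy $S$ with recall. A *position* $h$ is a history of $S$, including its past coin flips, at which it is about to draw from some alternative $i(h)$.

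A *trial from $h$* resets $S$ to position $h$ and feeds it fresh draws and coin flips. The first of these draws is the *trial offer*. The trial *succeeds* if $S$ takes this offer in hand and stops without having replaced it. It *fails* if $S$ does not take the offer in hand, or replaces it later. A trial is abandoned as soon as it fails.

The draws in a trial are real and must be paid for. The hand is only a record, so a searcher without recall can carry out trials.

### 4.2 The Rehearsal Rule

The rehearsal rule $S^\#$ is the following strategy without recall.

**Step 1.** Run $S$ to its end, rejecting every offer. Record the offer that $S$ would have taken and the position $h$ from which it was drawn. Call $h$ the *anchor*.

**Step 2.** Carry out independent trials from $h$ until one succeeds, again rejecting every offer. Collect the offer recorded in Step 1 and the trial offers of all these trials, failed or not. The second-best offer in this collection is the *reservation price*.

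**Step 3.** Sample alternative $i(h)$ until an offer beats the reservation price, and accept it.

The rule only runs $S$ and compares offers. It uses no further information about the prior, the market or the costs.

### 4.3 Results

**Theorem 2.** *Let $S$ be any strategy with recall, and let $F$ be any market in which its expected number of draws is finite. For every alternative $i$ and every $z\in[-\infty,\infty)$,*

$$P_F\big(\iota(S^\#)=i,\ Y(S^\#)>z\big)\ \ge\ P_F\big(\iota(S)=i,\ Y(S)>z\big),\tag{1}$$

$$E_FN^i(S^\#)\ \le\ 5\,E_FN^i(S).\tag{2}$$

Taking $z=-\infty$ and summing over $i$ shows that both strategies choose each alternative with the same probability. Since (1) holds market by market, it covers every prior and every increasing utility of the offer. The strategy $S$ need not be optimal, and it may rest on a non-Bayesian learning rule.

**Corollary 3.** *Without discounting, for every prior and every cost vector,*

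$$V(5c)\ \le\ W(c)\ \le\ V(c).$$

*If an optimal strategy with recall at costs $c$ has expected search expenditure $C$, then $V(c)-W(c)\le4C$.*

To see this, integrate (1) and (2) over the prior. The rule $S^\#$ obtains at least the expected reward of $S$ with at most five times its expenditure. For the first claim, let $S$ range over all strategies and evaluate it at costs $5c$. For the second, let $S$ be optimal at costs $c$.

Under Adam's assumptions the strategy can be written down in full. Suppose that offers are bounded and that the $F^i$ are independent under the prior. Given the observations from $i$, let $R^i$ solve

$$E\big[(x^i-R^i)^+\mid\text{observations}\big]=c^i,$$

where $x^i$ is the next offer from $i$. Reservation prices are *falling* if, after any offer $x$ from $i$, the new $R^i$ is at most the larger of $x$ and the old $R^i$. Under this condition, Adam's theorem [1] states that the following rule attains $V(c)$: sample an alternative with the highest $R^i$, and stop once no $R^i$ exceeds the best available reward. Its expected number of draws is finite, because its payoff is at least $x^o$ and offers are bounded. Theorem 2 therefore gives the following.

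**Corollary 4.** *Assume bounded offers, independent alternatives and no discounting. If reservation prices are falling at costs $5c$, the rehearsal of Adam's rule for costs $5c$ earns at least $V(5c)$ at the true costs $c$. If they are falling at costs $c$, the rehearsal of his rule for costs $c$ earns at least $V(c)-4C\ge W(c)-4C$, where $C$ is the expected expenditure of his rule.*

Independent Dirichlet priors have falling reservation prices at all costs [1, 3]. The corollary thus covers Rothschild's Dirichlet model with any finite number of independent alternatives.

### 4.4 Why the Factor Does Not Grow

Let $a(h)$ be the probability that a trial from $h$ succeeds. Then $S$ ends with the offer drawn at $h$ in a fraction $a(h)$ of the cases. At best these are the top $a(h)$ of all offers from $i(h)$. A searcher who knew the market could do at least as well by waiting for an offer in that top fraction, which takes $1/a(h)$ draws on average.

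Step 2 locates this quantile without knowledge of the market. It generates about $1/a(h)$ offers, so the best few lie near the quantile. The second-best of them is high enough to give exact dominance. It is also low enough to keep the expected wait at or below $2/a(h)$.

These waits can be very long. However, a position that is reached becomes the anchor only with probability $a(h)$, which cancels the factor $1/a(h)$. Each position is therefore charged for one trial and two further draws. Each draw of $S$ belongs to at most two trials, its own and that of the offer in hand. The three steps thus cost at most $1+2+2$ times as much as $S$.

## 5 Limitations and Extensions

I have not determined the best constant for general strategies. The following bounds limit the room for improvement.

**Proposition 5.**

*(a) No conversion of strategies with recall into strategies without recall satisfies Theorem 2 with a constant below $e$ in place of 5.*

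*(b) In Corollary 3, the constant 5 cannot be replaced by a number below 2, and the constant 4 cannot be replaced by a number below 1.*

Unlimited search opportunities are essential. Suppose that only two offers can be drawn, both uniform on $[0,1]$, and that $x^o=0$. As costs vanish, the value tends to $2/3$ with recall and to $5/8$ without it. For stopping problems of this kind, see DeGroot [7]. If alternative $i$ permits $M^i$ draws, Markov's inequality shows that the rehearsal rule runs out of opportunities with probability at most $5\sum_iE_FN^i(S)/M^i$.

Discounting can be accommodated. Let a draw from $i$ discount all later payments by the factor $1-\delta^i$, where $0\le\delta^i<1$. Let $i_n$ be the alternative sampled at the $n$-th draw, $\tau$ the number of draws, and $D_n=\prod_{k\le n}(1-\delta^{i_k})$. As in [1], the payoff is

$$D_\tau\max\{x^o,Y\}-\sum_{n\le\tau}D_{n-1}c^{i_n},$$

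with no reward if search never ends. Write $V(c,\delta)$ and $W(c,\delta)$ for the values over strategies with finite expected discounted cost.

**Theorem 6.** *For every prior and all $c$ and $\delta$,*

$$W(c/10,\ \delta/1024)\ \ge\ V(c,\delta).$$

These constants have not been optimized. The theorem shows that a fixed reduction of both frictions compensates for the loss of recall, whatever the searcher has to learn.

## 6 Conclusions

Learning makes recall valuable, but with unlimited search opportunities it can be replaced by a constant multiple of search effort. One explicit rule achieves this for all markets at once. Without discounting, the value of search without recall lies between the values of search with recall at costs $5c$ and $c$. Results for the more tractable model therefore give bounds and strategies for the other. The exact factor for sequential strategies, between $e$ and 5, remains open.

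## 7 Appendix

Fix a market. The *rank* of a tagged offer from $i$ is the probability that a fresh tagged offer from $i$ beats it. The rank of a fresh draw is uniform on $[0,1]$, and better offers have smaller ranks. Up to null events, an offer exceeds $z$ exactly when its rank is below $p=1-F^i(z)$.

**Proof of Proposition 1.** (a) Fix a place $j$ in the list and condition on the other $n-1$ tagged offers. Let $q$ be the probability that draw $j$ beats all of them. If it does, the best of the others is the second-best offer. Both the winning offer and the offer accepted by $S'$ are then distributed as a draw from that alternative conditioned on beating it. The expected wait is $1/q$, and it is incurred with probability $q$. So place $j$ contributes at most one additional draw in expectation. Summing over $j$ proves both claims.

(b) Let every alternative offer 1 with probability $\varepsilon$ and 0 otherwise. Suppose that, with positive probability, the strategy stops without having sampled some alternative. Change that alternative to a point mass at 2. The event keeps its probability, while $S$ now obtains 2 surely. This contradicts dominance.

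The accepted offer is therefore never among the first $n-1$ draws. If $N$ is the total number of draws, dominance gives

$$1-(1-\varepsilon)^n\le\sum_{k\ge n}\varepsilon P(N\ge k)=\varepsilon\,(EN-n+1).$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

**Lemma 7.** *Consider independent and identically distributed trials. Each has a uniform rank $U$ and succeeds with probability $a>0$. Rank and success may be dependent. Let $U_1,\dots,U_L$ be the ranks up to and including the first success. Let $U_0$ be independent of the trials and distributed as $U$ given success. Let $T$ be the second smallest of $U_0,\dots,U_L$. For $s\in[0,1]$ put*

$$A(s)=P(U\le s,\ \text{success}),\qquad w(s)=a+s-A(s),$$

*and put $w(s)=s$ for $s>1$. Then, for all $s\ge0$ and $p\in[0,1]$,*

$$P(T\le s)=\Big(\frac{s}{w(s)}\Big)^2\le\min\Big\{1,\frac sa\Big\}^2,\tag{3}$$

$$E\frac1T\le\frac2a,\tag{4}$$

$$E\min\Big\{1,\frac pT\Big\}\ \ge\ \frac{p}{w(p)}\ \ge\ \frac{A(p)}a.\tag{5}$$

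**Proof.** Fix $s\le1$ and write $A=A(s)$, $B=s-A$ and $w=a+B$. Ignore the failed trials with rank above $s$. A remaining trial is

- a success with rank at most $s$, with probability $A/w$;
- a failure with rank at most $s$, with probability $B/w$;
- a success with rank above $s$, with probability $(a-A)/w$.

Hence at least one of $U_1,\dots,U_L$ is at most $s$ with probability $s/w$. At least two are with probability $(B/w)(s/w)$. Since $P(U_0\le s)=A/a$,

$$P(T\le s)=\frac sw\left[\frac Aa+\Big(1-\frac Aa\Big)\frac Bw\right]=\frac sw\cdot\frac{A(a+B)+(a-A)B}{aw}=\frac{s^2}{w^2}.$$

For $s>1$ both sides equal 1. From $A(s)\le\min\{a,s\}$ we get $w(s)\ge\max\{a,s\}$, which completes (3). It follows that

$$E\frac1T=\int_0^\infty\frac{P(T\le s)}{s^2}\,ds=\int_0^\infty\frac{ds}{w(s)^2}\le\int_0^\infty\frac{ds}{\max\{a,s\}^2}=\frac2a.$$

The case $p=0$ of (5) is trivial. Let $p>0$. Because $A$ is nondecreasing and $w(1)=1$, we have $w(s)\le w(p)+s-p$ for $s\ge p$. Therefore

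$$E\min\Big\{1,\frac pT\Big\}=p\int_p^\infty\frac{ds}{w(s)^2}\ge p\int_p^\infty\frac{ds}{(w(p)+s-p)^2}=\frac p{w(p)}.$$

Finally, with $A$ and $B$ evaluated at $p$, we have $p/w(p)=(A+B)/(a+B)\ge A/a$, since $A\le a$. ∎

**Proof of Theorem 2.** All probabilities refer to the market $F$. In Step 1, let $\tau$ be the number of draws, $H_n$ the position before draw $n$, and $J$ the number of the draw with which $S$ ends. The anchor is $H_J$.

Given $H_n=h$, the run from draw $n$ onwards begins with a trial from $h$, which I call the $n$-th embedded trial. The event $J=n$ occurs exactly when $\tau\ge n$ and this trial succeeds. Thus, for every measurable $f\ge0$,

$$Ef(H_J)=\sum_{n\ge1}E\big[1_{\{\tau\ge n\}}\,a(H_n)f(H_n)\big].\tag{6}$$

In particular, $a(H_J)>0$ almost surely. For the same reason, given $H_J=h$, the rank of the recorded offer is distributed as the rank of a trial offer given success. Steps 2 and 3 use fresh draws. Conditional on the anchor, Lemma 7 therefore applies with $a=a(h)$, and $T$ is the rank of the reservation price.

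*Number of draws.* Step 1 makes $EN^i(S)$ draws from $i$ in expectation.

Let $m^i(h)$ be the expected number of draws from $i$ in one trial from $h$. By Wald's identity, Step 2 makes $m^i(h)/a(h)$ such draws in expectation given the anchor. By (6), the unconditional expectation is at most

$$\sum_nE\big[1_{\{\tau\ge n\}}m^i(H_n)\big].$$

This is the expected number of draws from $i$ summed over all embedded trials. A draw of $S$ lies in the embedded trial that it starts. It also lies in the embedded trial of the offer in hand when it is made, if there is one. All other earlier trials have already failed. The sum is therefore at most $2EN^i(S)$. In particular, Step 2 ends almost surely.

Given $T$, Step 3 makes a geometric number of draws from $i(h)$ with mean $1/T$. By (4) and (6), its expected number of draws from $i$ is at most

$$2\sum_nP\big(\tau\ge n,\ i(H_n)=i\big)=2EN^i(S).$$

Adding the three steps gives (2).

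*Accepted offer.* Condition on $H_J=h$. Both strategies end with an offer from $i(h)$. Put $p=1-F^{i(h)}(z)$. The offer of $S$ exceeds $z$ with probability $A(p)/a$. Given $T$, the rank accepted in Step 3 is uniform on $[0,T]$. So the offer of $S^\#$ exceeds $z$ with probability $E\min\{1,p/T\}$. Apply (5) and integrate over the anchors with $i(h)=i$ to obtain (1). ∎

**Proof of Proposition 5.** (a) Take alternatives $0,1,\dots,m$. The strategy $S$ keeps the best offer and repeats the following round. It draws from alternative 0. If the offer is not in $\{1,\dots,m\}$, it stops. If the offer is $k\in\{1,\dots,m\}$, it draws from alternative $k$ and stops if that draw equals 0.

In the market $F^*$, alternative 0 is uniform on $\{1,\dots,m\}$ and all others are point masses at 0. There $N^0(S)=1$. Let $S'$ be a strategy without recall that satisfies (1), and (2) with a constant $K$, in all markets covered by Theorem 2. Consider its finite histories of positive probability in $F^*$.

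First, $S'$ never samples an alternative $k\ge1$ before it has seen the offer $k$. Otherwise, make alternative 0 uniform on $\{1,\dots,m+1\}\setminus\{k\}$. The history still has positive probability, but $S$ never samples $k$. This contradicts (2).

Second, $S'$ never accepts an offer $k$ from alternative 0 that is strictly below all earlier offers from that alternative. This includes the first such offer. Otherwise, make alternative 0 uniform on $\{k,\dots,m+1\}$ and alternative $k$ a point mass at $-1$. By the first observation, the history contains no draw from $k$, so it still has positive probability. But $S$ now ends above $k$ surely. This contradicts (1).

By (1), $S'$ accepts an offer from alternative 0 almost surely in $F^*$. Think of the offers of that alternative as drawn in advance. Whenever the first $n$ of them are strictly decreasing, $N^0(S')>n$. Hence

$$K\ge E_{F^*}N^0(S')\ge\sum_{n=0}^m\binom mn m^{-n}=\Big(1+\frac1m\Big)^m,$$

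which tends to $e$.

(b) Let $n\ge3$, $m=n^2$ and $x^o=0$. Alternative 0 costs 1, and alternatives $1,\dots,m$ cost $1/n$ each. The state is a pair $(k,b)$ of independent variables. Here $k$ is uniform on $\{1,\dots,m\}$, and $b\in\{0,1\}$ equals 1 with probability $1/n$. Given the state, offers are deterministic. Alternative 0 offers $4n+k/m$, alternative $k$ offers $8nb$, and all others offer 0.

Let $\Phi$ be the expected highest offer in the market. With recall, the searcher can sample 0, infer $k$ and sample $k$. So $V(c)\ge\Phi-1-1/n$, and an optimal strategy spends at most $1+1/n$.

Now take a strategy without recall at costs $c/K$, where $K\ge1$. We may assume it is deterministic, since randomized strategies are mixtures of these. Measure its loss relative to the highest offer, and consider its play in state $(k,0)$.

- If it never samples $k$, it plays in the same way in state $(k,1)$. Its expected loss given $k$ is at least $(4n-1)/n\ge2$.
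- If it does not end with an offer from alternative 0, its expected loss given $k$ is at least $4n(1-1/n)\ge2$.
- Otherwise it samples $k$ and later accepts from alternative 0. If it also sampled 0 before first sampling $k$, it pays at least $2/K$.
- In the remaining case it reaches $k$ while having seen only zeros. It follows one fixed list of alternatives during that time. Unless $k$ is among the first $2n$ entries, it again pays at least $2/K$.

Thus

$$W(c/K)\le\Phi-\frac2K\Big(1-\frac1n\Big)\Big(1-\frac2n\Big).$$

For $K<2$ and large $n$, this is below $V(c)$. For $K=1$ it gives $V(c)-W(c)\ge1-o(1)$, while $C\le1+1/n$. ∎

**Proof of Theorem 6.** Fix a strategy $S$ with recall and a market in which its expected discounted cost is finite. Interpret $\delta^i$ as the probability that an independent *alarm* sounds at a draw from $i$. Let $n^i$ be the expected number of draws from $i$ up to and including the first alarm. The expected discounted cost of $S$ is $\sum_ic^in^i$, and an alarm sounds during its run with probability $d=\sum_i\delta^in^i$.

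For $z\in[-\infty,\infty)$ let

$$g=E\big[D_\tau1_{\{\tau<\infty,\ Y(S)>z\}}\big].$$

Call a run *good* if it stops above $z$ without an alarm. This has probability $g$, so $d\le1-g$.

*An auxiliary strategy.* Let $\tilde S$ run two independent copies of $S$ in succession, generating the alarms itself and keeping the best offer drawn in either copy. Each alarm has one of three types:

- With probability $3/4$ it has type 0, and it ends the current copy.
- With probability $1/8$ it has type 1, and $\tilde S$ stops altogether with the new offer.
- With probability $1/8$ it has type 2, and $\tilde S$ stops altogether with the offer previously in hand (with the new offer if there is none).

Then $EN^i(\tilde S)\le2n^i$. The final offer exceeds $z$ whenever some copy is good and neither has an alarm of type 1 or 2. This has probability

$$g(1-d/4)+(1-g-d/4)\,g\ \ge\ g+g(1-g)/2.$$

Let $X$ be the offer accepted by $\tilde S^\#$, and let $Q=P(X>z)$. Theorem 2 gives

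$$Q\ge g+g(1-g)/2,\qquad EN^i(\tilde S^\#)\le10n^i.\tag{7}$$

*The remaining discounting.* Represent the discount factors $1-\delta^i/1024$ by *breakdowns*, coupled to the alarms as follows. At each draw of Steps 1 and 2, designate one alarm type. It is type 1 in Step 1 and at the first draw of a trial, and type 2 at the later draws of a trial. A designated alarm has probability $\delta^i/8$ and ends the step in which it sounds. Declare it a breakdown with probability $\varepsilon=1/128$, using an independent coin. In Step 3, let breakdowns occur independently with probability $\delta^i/1024$ per draw.

Given the past and the offer drawn, every draw from $i$ now breaks down with probability $\delta^i/1024$. Let $S^*$ be $\tilde S^\#$ with the alarm outcome at each draw taken from its conditional distribution given no breakdown at that draw. This strategy uses no recall and depends on neither $F$ nor $z$. Multiplying probabilities along a history shows that its discounted probability of ending above $z$ equals

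$$g^*=P(X>z,\ \text{no breakdown}).$$

In the same way, its discounted number of draws from $i$ is at most $10n^i$ in expectation. I claim that $g^*\ge g$.

*Case $g\ge1/2$.* By (7), a breakdown has probability at most

$$10d/1024\le(1-g)/4\le g(1-g)/2.$$

Subtracting this from $Q$ gives $g^*\ge g$.

*Case $g<1/2$.* Here $Q\ge5g/4$. Steps 1 and 2 contain at most one designated alarm each. So the probability that $X>z$ and one of these steps breaks down is at most $2\varepsilon Q$.

For Step 3, condition on the anchor $h$ and write $i=i(h)$, $a=a(h)$ and $p=1-F^i(z)$. An alarm of type 1 at the first draw makes a trial succeed, so $a\ge\delta^i/8$. Each draw of Step 3 therefore breaks down with probability at most $\varepsilon a$. Given $T$, the length of this step has mean $1/T$ and is independent of the accepted offer. The probability that $X>z$ and Step 3 breaks down is thus at most $E\varphi(T)$, where

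$$\varphi(s)=\min\{1,p/s\}\,\min\{1,\varepsilon a/s\}.$$

The function $\varphi$ is nonincreasing, so (3) gives

$$E\varphi(T)\le\int_0^a\varphi(s)\frac{2s}{a^2}\,ds\le\frac{2\min\{p,a\}}{a^2}\int_0^a\min\Big\{1,\frac{\varepsilon a}s\Big\}\,ds=\frac{2\min\{p,a\}}a\,\varepsilon\Big(1+\ln\frac1\varepsilon\Big).$$

By (5),

$$P(X>z\mid h)\ge\frac p{w(p)}\ge\frac p{a+p}\ge\frac{\min\{p,a\}}{2a}.$$

After integrating over $h$, the loss in Step 3 is at most $4\varepsilon(1+\ln128)\,Q$. Since $(6+4\ln128)/128<1/5$, we obtain $g^*\ge4Q/5\ge g$. This proves the claim.

Finally,

$$\max\{x^o,Y\}=x^o+\int_{x^o}^\infty1_{\{Y>z\}}\,dz.$$

The claim for $z=-\infty$ and for all $z\ge x^o$ shows that $S^*$ has at least the expected discounted reward of $S$. At costs $c/10$ its expected discounted cost is at most $\sum_ic^in^i$. Integrate over the prior and take the supremum over $S$. ∎
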